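# Error-in-Variables System Identification at the Minimax Rate without Invertibility, Controllability or Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to learn a linear system $(A,B)$ with $n$ states and $m$ inputs from $T$ noisy state measurements, when the noise covariances are unknown. Zhang, Zhang, Liu and Li obtained error $\tilde O(\sqrt{(m+n)/T})$ after order $n(m+n)^2$ samples, assuming stability, controllability and invertibility of $A$. We remove the three assumptions together. With nondegenerate process noise, it suffices that $[zI-A\ \ B]$ has full row rank at $z=0$ and for $|z|>1$. Our bounds have no extra logarithmic factors, and in the earlier setting they hold after order $m+n$ samples. For well-conditioned noise, $\|[A\ B]\|\le1$ and $m\le n$, a matching lower bound shows that the minimax error is of order $\min\{1,\phi^{-1}\sqrt{n/T}\}$, where $\phi$ lower bounds the singular values of $[A\ B]$.

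## I. Introduction

Linear models fitted to data underlie prediction and control in many fields, and the sensors that supply the data are rarely exact. It is therefore natural to ask which systems remain learnable under measurement noise, and at what cost in samples.

Two settings have received most of the attention. When the state is observed exactly, least squares has error $\tilde O(\sqrt{(m+n)/T})$ for broad classes of systems [2], [3], and the logarithms can be removed for stable ones [4]. When the state is partially observed, one usually estimates the Markov parameters and then builds a realization. This works for stable [5] and marginally stable systems [6], [7], but it recovers only the controllable part. For non-explosive systems without inputs, subspace identification converges at rate $T^{-1/2}$ up to logarithms [8]. Recently, [9] treated unstable plants, assuming a stabilizing controller in the loop and no poles on the unit circle. The guarantees in [5]–[9] do not give the dimension dependence of the fully observed case.

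Between these settings lies the error-in-variables model
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \hat x_t=x_t+\eta_t .\tag{1}$$
The closest work is that of Zhang, Zhang, Liu and Li [1]. Their instrumental variable (IV) estimator attains error $\tilde O(\sqrt{(m+n)/T})$ once $T$ is of order $n(m+n)^2$. It requires stability, controllability and an invertible $A$, and they ask whether invertibility is unavoidable. Their second estimator avoids it, but needs large inputs and an accurate prior estimate of the observation noise covariance.

This paper answers that question and strengthens their theorem in three ways.

- **Fewer assumptions and samples (Theorem 1).** One closed-form estimator handles singular $A$, uncontrollable stable or marginally stable modes, and controllable explosive modes. It uses no knowledge of the covariances. In the setting of [1], the required sample size drops from cubic to linear in the dimension.
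- **A sharp leading term (Theorem 2).** For non-explosive systems, the leading error term of a second estimator depends only on the dimensions, the noise level and the strength of the instruments.
- **Optimality (Theorem 3 and Proposition 2).** The quantity that replaces $\sigma_n(A)$ is $\sigma_n([A\ B])$. Our dependence on it is minimax optimal, and stable systems with nondegenerate process noise are not identifiable when it vanishes.

The main tool is a self-normalized inequality for jointly Gaussian matrices (Lemma 2), which needs neither mixing nor a bound on the states.

*Notations.* The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide only absolute constants, and $c,c_0,c_1,c_2$ are absolute constants. For a matrix $M$, we write $\|M\|$, $\|M\|_F$, $\sigma_i(M)$, $M^+$ and $\operatorname{col}M$ for its operator norm, Frobenius norm, $i$th singular value, pseudoinverse and column space. The unit ball is $\mathbb B$. A matrix is *non-explosive* if its spectral radius is at most one.

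## II. Problem Setup & Preliminary

### A. System Model & Learning Objective

As in [1], $x_0=0$, and $u_t,w_t,\eta_t$ are independent i.i.d. centered Gaussian sequences. Their covariances $\Sigma_u\succ0$ and $\Sigma_w,\Sigma_\eta\succeq0$ are unknown. Let $\phi_u=\lambda_{\min}(\Sigma_u)$. We allow $m=0$, in which case $\phi_u=\infty$.

The goal is to estimate $E=[A\ B]$ in operator norm from $u_0,\dots,u_{T-1}$ and $\hat x_0,\dots,\hat x_T$, with failure probability $\delta\in(0,1)$. With $\hat z_t=(\hat x_t,u_t)$, the model reads
$$\hat x_{t+1}=E\hat z_t+e_t,\qquad e_t=w_t+\eta_{t+1}-A\eta_t .$$
Set
$$d=m+n+\log(1/\delta),\qquad \sigma^2=\|\operatorname{Cov}(e_t)\|,$$
and exclude the noiseless case $\sigma=0$.

Write $u_t=\Sigma_u^{1/2}v_t$, $w_t=\Sigma_w^{1/2}w_t'$ and $\eta_t=\Sigma_\eta^{1/2}\eta_t'$, where $\omega_t=(v_t,w_t',\eta_t')$, $t\ge0$, are independent standard Gaussian vectors. With $G=[B\Sigma_u^{1/2}\ \ \Sigma_w^{1/2}\ \ 0]$,
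$$x_{t+1}=Ax_t+G\omega_t,\qquad \Gamma_t:=\operatorname{Cov}(x_t)=\sum_{j=0}^{t-1}A^jGG^\top (A^j)^\top .$$

### B. Assumptions

Fix a number of lags $\ell\ge2$. The first assumption replaces stability.

**Assumption 1.** There is $\beta\ge1$ such that, for every integer $H\ge\beta\ell$ and every $x\in\Gamma_{\ell+2}^{1/2}\mathbb B$, some $h=(h_1,\dots,h_\ell)$ and $k=(k_1,\dots,k_H)$ satisfy
$$A^Hx+\sum_{j=1}^{\ell}A^{H-j}B\Sigma_u^{1/2}h_j+\sum_{j=1}^HA^{H-j}Gk_j=0,\qquad \|h\|^2\le\beta,\quad \|k\|^2\le\frac{\beta\ell}{H}.$$

In words, a displacement of the state can be undone by a short input $h$ together with a long, weak action $k$ through the input and noise channels. The case $h=0$ is a quantitative form of null controllability with vanishing energy [13]. These controls appear only in the analysis.

The second assumption replaces both controllability and invertibility.

**Assumption 2.** The matrix
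$$\Pi_\ell=\sum_{j=0}^{\ell-1}A^jB\Sigma_uB^\top(A^j)^\top+\frac1{\sigma^2}\sum_{j=1}^{\ell-1}A^j\Sigma_w^2(A^j)^\top$$
is positive definite. We write $\mu^2=\min\{\lambda_{\min}(\Pi_\ell),\phi_u\}$.

Note that $\Pi_\ell\preceq\Gamma_\ell$, because $\|\Sigma_w\|\le\sigma^2$. For $\ell=n+1$, Assumption 2 says that $(A,[B\ \ A\Sigma_w])$ is controllable. For every $\ell\ge2$,
$$\Pi_\ell\succeq\min\{\phi_u,\lambda_{\min}(\Sigma_w)^2/\sigma^2\}\,EE^\top .\tag{2}$$
So when $\Sigma_w\succ0$, Assumption 2 is equivalent to $\operatorname{rank}E=n$.

**Proposition 1.** Under Assumption 2, Assumption 1 holds in each of the following cases.

- (a) If $\|A^t\|\le\alpha$ for all $t\ge0$, it holds with $h=0$ and $\beta=2\alpha^2\|\Gamma_{\ell+2}\|/\lambda_{\min}(\Gamma_\ell)$.
- (b) If $A$ is non-explosive, it holds with $h=0$ and $\beta=64n^2$.
- (c) If $\operatorname{rank}[zI-A\ \ B]=n$ for all $|z|>1$ and $\ell\ge n$, it holds with some finite $\beta$.

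The proof is in Appendix I.

### C. The One-Lag IV Estimator

The estimator of [1] uses the instrument $(\hat x_{t-1},u_t)$. Its analysis assumes
$$\|A^t\|\le\psi_A\rho_A^{t-1}\ \ (\psi_A\ge1,\ \rho_A<1),\qquad \phi_R:=\sigma_n([B\ \ AB\ \cdots\ A^{n-1}B])>0,\tag{3}$$
and $\phi_A:=\sigma_n(A)>0$. Let $\psi_B,\psi_u,\psi_w,\psi_\eta$ be the norms of $B,\Sigma_u,\Sigma_w,\Sigma_\eta$, each replaced by $1$ if smaller. Put $\psi=\max\{\psi_B^2\psi_u+\psi_w,\psi_\eta\}$ and $\gamma=\phi_u\min\{\phi_R^2,1\}$. The error bound in [1, Theorem 1] is at least of order
$$\frac{\psi_A}{\min\{\phi_A,1\}}\cdot\frac{\psi}{\gamma}\cdot\sqrt{\frac{(m+n)\log(5n/\delta)}{T}} .\tag{4}$$

This bound degenerates when $A$ is nearly singular. It also degenerates when inputs are few. Some unit vector is orthogonal to the first $\lceil n/m\rceil-1$ blocks of the controllability matrix, so
$$\phi_R\le\psi_A\psi_B\,\rho_A^{\,n/m-2}\big/\sqrt{1-\rho_A^2}.$$
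Hence (4) grows exponentially in $n/m$ when the other constants are fixed. Our estimators avoid both problems by drawing excitation from past inputs and past process noise together.

## III. The Weighted IV Estimator

### A. The Estimator and Its Design Rationale

All data matrices have $N=T-2\ell-1$ rows, indexed by $t\in\mathcal T=\{\ell+1,\dots,T-\ell-1\}$. Let $Y,Z,\mathcal E$ have rows $\hat x_{t+1},\hat z_t,e_t$, so that $Y=ZE^\top+\mathcal E$. Let $\Phi$ have rows
$$i_t=(\hat x_{t-1},\dots,\hat x_{t-\ell-1},u_t,\dots,u_{t-\ell}).$$
Such lagged instruments are classical [10], and $i_t$ is independent of $e_t$. Their strength is captured by the unobserved vector
$$\zeta_t=(e_{t-2}/\sigma,\dots,e_{t-\ell}/\sigma,v_t,\dots,v_{t-\ell}),$$
which is a linear function of $i_t$. We have $\operatorname{Cov}(\hat x_t,e_{t-j})=A^{j-1}\Sigma_w$ for $j\ge2$ and $\operatorname{Cov}(\hat x_t,v_{t-j})=A^{j-1}B\Sigma_u^{1/2}$ for $j\ge1$. Therefore $J=\operatorname{Cov}(\hat z_t,\zeta_t)$ satisfies
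$$JJ^\top=\operatorname{diag}(\Pi_\ell,\Sigma_u)\succeq\mu^2I .\tag{5}$$

Explosive modes cause a further difficulty. A data-dependent combination of past states can cancel the growing component and leave a function of future noise. Phillips and Magdalinos [11] studied this effect and corrected it asymptotically with forward instruments. We use future inputs to detect such combinations and reduce their weight.

Let $P_V$ project onto the column space of the matrix with rows $(u_{t+1},\dots,u_{t+\ell})$. Define
$$\lambda=\ell^2d/N,\qquad W_*=I+\lambda^{-1}P_V,\qquad W_0=\Phi(\Phi^\top W_*\Phi)^+\Phi^\top,\qquad W=W_0+\lambda W_* .$$
The estimator is
$$\boxed{\ \hat E_{\rm W}=Y^\top WZ\,(Z^\top WZ)^{-1}.\ }$$
The term $\lambda W_*$ includes a small least-squares component, as in $k$-class estimators [12].

### B. Theoretical Guarantee for the Weighted IV Estimator

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $T\ge c_2\beta\ell^2d$. With probability at least $1-\delta$, the estimator is well defined and
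$$\|\hat E_{\rm W}-E\|\le c_1\,\beta\ell\,\frac{\sigma}{\mu}\sqrt{\frac{m+n+\log(1/\delta)}{T}} .$$

Suppose $\Sigma_w\succ0$. By (2) and Proposition 1(c), the theorem applies whenever $[zI-A\ \ B]$ has full row rank at $z=0$ and for $|z|>1$. If the powers of $A$ are bounded, one can take $\ell=2$, and $\beta$ involves neither the dimension nor a mixing time.

For example, let $A$ be one half of the lower shift matrix, let $B$ be the first coordinate vector, and let all covariances be identities. Then $\phi_A=0$ and $\phi_R=2^{1-n}$, but $\sigma_n(E)=1/2$. Theorem 1 gives error $O(\sqrt{d/T})$ for $T\gtrsim d$. The same bound holds with no inputs and any orthogonal $A$.

### C. Proofs for Theorem 1

We split the error into a noise factor and a signal factor (*Step 1*), bound each of them (*Steps 2 and 3*), and combine the bounds (*Step 4*).

*Step 1: Error decomposition.* If $W^{1/2}Z$ has full column rank, then
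$$\|\hat E_{\rm W}-E\|\le\|W^{1/2}\mathcal E\|\big/\sigma_{m+n}(W^{1/2}Z).\tag{6}$$
Write $\|y\|_*=\|W_*^{1/2}y\|$. The definition of $W_0$ gives
$$\|W_0^{1/2}y\|=\max\{\langle y,y'\rangle:\ y'\in\operatorname{col}\Phi,\ \|y'\|_*\le1\}.\tag{7}$$

Let $F$, $\bar Z$ and $\Omega$ have rows
$$\zeta_t,\qquad \bar z_t=(\hat z_t,\dots,\hat z_{t-\ell-1}),\qquad \bar\omega_t=(\omega_{t-\ell-1},\dots,\omega_t,\eta'_{t+1}).$$
Both $i_t$ and $\hat z_t$ are subvectors of $\bar z_t$. Moreover, $\mathcal E=\Omega M_e$ and $F=\Omega M_\zeta$ for deterministic matrices with $\|M_e\|=\sigma$ and $\|M_\zeta\|\le\sqrt2$. The last bound holds because the even-indexed $e_t$ are independent, as are the odd-indexed ones. The matrix $C=\operatorname{Cov}(\bar\omega_t,\bar z_t)$ does not depend on $t\in\mathcal T$.

The following lemma is proved in Appendix I.

**Lemma 1.** Suppose Assumption 1 holds and $T\ge c_2\beta\ell^2d$. There is a deterministic $\epsilon\asymp\sqrt{\beta\lambda}$, with $\epsilon\le1/2$, such that with probability at least $1-\delta/2$,
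$$\|\Omega^\top\Omega-NI\|\le\epsilon N,\qquad \|W_*^{1/2}\Omega\|\lesssim\sqrt N,\tag{8}$$
$$\|\Omega^\top\bar Za-NCa\|\le\epsilon\sqrt N\,\|\bar Za\|_*\quad\text{for all }a.\tag{9}$$
If Assumption 1 holds with $h=0$, then (9) holds with $\|\bar Za\|$ in place of $\|\bar Za\|_*$.

We work on this event.

*Step 2: Upper bound on the noise.* Let $y\in\operatorname{col}\Phi$. Write $y=\bar Za$, with $a$ supported on the coordinates of $i_t$. Since $e_t$ is independent of $i_t$, we have $M_e^\top Ca=0$. Thus (9) gives $\|\mathcal E^\top y\|\le\sigma\epsilon\sqrt N\|y\|_*$. By (7) and (8),
$$\|W^{1/2}\mathcal E\|\le\|W_0^{1/2}\mathcal E\|+\sqrt\lambda\,\|W_*^{1/2}\mathcal E\|\lesssim\sigma\sqrt{\beta\lambda N}.$$

*Step 3: Lower bound on the signal.* For every unit $q$, the vector $Fq$ lies in $\operatorname{col}\Phi$, and $\|Fq\|_*\lesssim\sqrt N$ by (8). So (7) gives $\|F^\top Za\|\lesssim\sqrt N\|W_0^{1/2}Za\|$ for all $a\in\mathbb R^{m+n}$. Using (5) and (9),
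$$\begin{aligned}N\mu\|a\|\le\|NJ^\top a\|&\le\|F^\top Za\|+\sqrt2\,\epsilon\sqrt N\|Za\|_*\\&\lesssim\sqrt N\|W_0^{1/2}Za\|+\sqrt{\beta N}\,\sqrt\lambda\,\|Za\|_*\\&\lesssim\sqrt{\beta N}\,\|W^{1/2}Za\|.\end{aligned}$$
Hence $\sigma_{m+n}(W^{1/2}Z)\gtrsim\mu\sqrt{N/\beta}$.

*Step 4: The error bound.* By (6), the error is $O(\beta\sqrt\lambda\,\sigma/\mu)$. Since $\lambda=\ell^2d/N$ and $N\ge T/2$, the theorem follows. ∎

## IV. The Residual IV Estimator

### A. The Estimator and Its Design Rationale

For non-explosive systems, the factor $\beta\ell$ can be removed from the leading term. We estimate $\zeta_t$ from the residuals of a first fit, and we project out one old measurement to remove the long memory of the state. Both devices have precedents: estimated residuals in [14], and lag augmentation in [15].

Let $P$ project onto $\operatorname{col}\Phi$, and compute
$$\tilde E=Y^\top PZ(Z^\top PZ)^{-1},\qquad \tilde e_t=\hat x_{t+1}-\tilde E\hat z_t,$$
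$$\tilde\sigma=\frac{\|Y-Z\tilde E^\top\|}{\sqrt N},\qquad \tilde\Sigma_u=\frac1N\sum_{t\in\mathcal T}u_tu_t^\top,\qquad \tilde v_t=\tilde\Sigma_u^{-1/2}u_t .$$
Let $\tilde F$ have rows $(\tilde e_{t-2}/\tilde\sigma,\dots,\tilde e_{t-\ell}/\tilde\sigma,\tilde v_t,\dots,\tilde v_{t-\ell})$. Let $P_0$ project onto the column space of the matrix with rows $\hat x_{t-\ell-1}$, and put $Q=I-P_0$. The estimator is
$$\boxed{\ \hat E_{\rm R}=(Y^\top Q\tilde F)(Z^\top Q\tilde F)^+.\ }$$

### B. Theoretical Guarantee

Define
$$\nu^2=\max\big\{\sigma^2,\ \|\Sigma_u\|,\ \|\Gamma_{\ell+1}+\Sigma_\eta+A^{\ell+1}\Sigma_\eta(A^{\ell+1})^\top\|\big\},\qquad \chi=\nu/\mu\ge1 .$$

**Theorem 2.** Suppose Assumption 2 holds and Assumption 1 holds with $h=0$, as it does for every non-explosive $A$. If $T\ge c_2\beta\ell^3\chi^4d$, then with probability at least $1-\delta$,
$$\|\hat E_{\rm R}-E\|\le c_1\sigma\left(\sqrt{\frac{n+\log(1/\delta)}{\lambda_{\min}(\Pi_\ell)\,T}}+\sqrt{\frac{d}{\phi_uT}}+\frac{\beta\ell^{5/2}\chi^2}{\mu}\cdot\frac dT\right).$$
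In particular, the error is at most $3c_1(\sigma/\mu)\sqrt{d/T}$ once $T\ge c_2\beta^2\ell^5\chi^4d$.

The proof is in Appendix II. We now specialize to the setting of [1].

**Corollary 1.** Assume (3), with $A$ possibly singular. There are $\ell$ and $\kappa$, depending only on $\psi_A,\rho_A,\psi,\phi_R,\phi_u$, such that for $T\ge\kappa d$, with probability at least $1-\delta$,
$$\|\hat E_{\rm R}-E\|\lesssim\psi_A\sqrt{\frac\psi\gamma}\ \sqrt{\frac{m+n+\log(1/\delta)}T}.$$

*Proof.* Take the smallest $\ell\ge2$ with $\psi\psi_A^2\rho_A^{2\ell-2}/(1-\rho_A^2)\le\phi_R^2/2$. Then $\sum_{j\ge\ell}\|A^jB\|^2\le\phi_R^2/2$, so $\mu^2\ge\gamma/2$. Also $\sigma^2\le3\psi\psi_A^2$, and $\|\Gamma_t\|\le2\psi\psi_A^2/(1-\rho_A^2)$ for all $t$. These inequalities bound $\chi$. Since $\Gamma_\ell\succeq\mu^2I$, they also bound $\beta$ through Proposition 1(a). Now apply Theorem 2. ∎

Compared with (4), the factor $1/\phi_A$ and the multiplicative logarithm are gone, and $\psi/\gamma\ge1$ is replaced by its square root. The required sample size is linear in $m+n$, although $\kappa$ involves higher powers of the system constants than its counterpart in [1].

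## V. Lower Bounds

Let $\mathcal S(\phi)$ be the class of systems with
$$\|E\|\le1,\qquad\sigma_n(E)\ge\phi,\qquad\Sigma_u=I,\qquad\tfrac12I\preceq\Sigma_w,\Sigma_\eta\preceq2I .$$
Let $r^*$ be the infimum of all $r$ such that some estimator has error at most $r$, with probability at least $1-\delta$, on every system in $\mathcal S(\phi)$.

**Theorem 3.** For all $n\ge2$, $m\ge0$, $T\ge1$, $0<\phi\le1/8$ and $\delta\le1/4$,
$$\min\left\{1,\ \frac1\phi\sqrt{\frac{n+\log(1/\delta)}T}+\sqrt{\frac mT}\right\}\ \lesssim\ r^*\ \lesssim\ \min\left\{1,\ \frac1\phi\sqrt{\frac{m+n+\log(1/\delta)}T}\right\}.$$

For $m\le n$, the two sides agree at every sample size. For $m>n$, Theorem 2 attains the lower bound once $T$ is large enough. When $m=n$, the systems used in the proof can be chosen to satisfy all assumptions of [1] with $\phi_A,\phi_R\ge\phi$. So the dependence on $\phi_R$ in Corollary 1 is also optimal.

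The rank condition is necessary system by system as well.

**Proposition 2.** Suppose $A$ has spectral radius less than one, $\Sigma_w\succ0$ and $\operatorname{rank}E<n$. Then another stable system of the form (1), with $A'\ne A$, has the same stationary law of $(\hat x_t,u_t)_{t\in\mathbb Z}$.

Both results are proved in Appendix III.

## VI. Conclusion

Learning from noisy states does not require an invertible, controllable or stable system. With nondegenerate process noise and no explosive modes, full row rank of $[A\ B]$ suffices, and its smallest singular value sets the minimax cost of unknown observation noise. Our analysis relies on Gaussianity and does not cover explosive modes that the input cannot reach. Outside case (a) of Proposition 1, the constant $\beta$ may grow with the dimension.

## References

[1] Y. Zhang, X. Zhang, J. Liu and N. Li, "Error-in-variables methods for efficient system identification with finite-sample guarantees," arXiv:2504.09057, 2025.

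[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[3] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

[4] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," arXiv:2003.07937, 2020.

[5] S. Oymak and N. Ozay, "Non-asymptotic identification of LTI systems from a single trajectory," *ACC*, 2019.

[6] M. Simchowitz, R. Boczar and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," *COLT*, 2019.

[7] A. Bakshi, A. Liu, A. Moitra and M. Yau, "A new approach to learning linear dynamical systems," arXiv:2301.09519, 2023.

[8] A. Tsiamis and G. J. Pappas, "Finite sample analysis of stochastic system identification," *CDC*, 2019.

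[9] A. Al-Tawaha, M. Jin and K. F. Aljanaideh, "Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: A unified framework for stable and unstable systems," arXiv:2605.24393, 2026.

[10] T. Söderström and P. Stoica, *Instrumental Variable Methods for System Identification*, Springer, 1983.

[11] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, vol. 29, 2013.

[12] A. L. Nagar, "The bias and moment matrix of the general $k$-class estimators of the parameters in simultaneous equations," *Econometrica*, vol. 27, 1959.

[13] E. Priola and J. Zabczyk, "Null controllability with vanishing energy," *SIAM J. Control Optim.*, vol. 42, 2003.

[14] E. J. Hannan and J. Rissanen, "Recursive estimation of mixed autoregressive-moving average order," *Biometrika*, vol. 69, 1982.

[15] H. Y. Toda and T. Yamamoto, "Statistical inference in vector autoregressions with possibly integrated processes," *J. Econometrics*, vol. 66, 1995.

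[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, 1984.

[18] P.-Å. Wedin, "Perturbation theory for pseudo-inverses," *BIT*, vol. 13, 1973.

## Appendix I: Proofs for Sections II and III

We use the following standard facts. In (G1) and (G2), taken from [16], $g$ is standard Gaussian, $M$ is fixed and $s\ge1$. Each bound holds with probability at least $1-2e^{-s}$.

- **(G1)** $\big|\|Mg\|-\|M\|_F\big|\lesssim\sqrt s\,\|M\|$.
- **(G2)** $|g^\top Mg-\operatorname{tr}M|\lesssim\sqrt s\,\|M\|_F+s\|M\|$.
- **(G3)** If $\xi_t=\sum_jf_j^\top\omega_{t+j}$ has at most $L$ terms, then the covariance of $(\xi_t)_{t\in\mathcal T}$ has trace $N\|f\|^2$ and norm at most $(\sum_j\|f_j\|)^2\le L\|f\|^2$.

The unit sphere in dimension $p$ has an $r$-net of size at most $(1+2/r)^p$. The norm of a linear, bilinear or quadratic form is at most twice its largest absolute value on $1/4$-nets.

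**Lemma 2.** Let $X\in\mathbb R^{N\times p}$ and $\xi\in\mathbb R^N$ be centered and jointly Gaussian, with $\operatorname{Cov}(\xi)\preceq L^2I$. Put $D_a=\operatorname{Cov}(Xa,\xi)\in\mathbb R^{N\times N}$. Let $s\ge p$, and suppose $\|D_a\|_F^2\ge c_0s\|D_a\|^2$ for all $a$, where $c_0$ is sufficiently large. With probability at least $1-e^{-s}$,
$$|\langle Xa,\xi\rangle-\operatorname{tr}D_a|\lesssim L\sqrt s\,\|Xa\|\quad\text{for all }a\in\mathbb R^p .$$

*Proof.* Rescale so that $L=1$. Take $\xi'\sim\mathcal N(0,I-\operatorname{Cov}\xi)$ independent of $(X,\xi)$. Then $g=\xi+\xi'$ is standard Gaussian. Define $X'$ by $X'a=Xa-D_ag$. It is uncorrelated with $g$, hence independent of $g$, and
$$\langle Xa,\xi\rangle-\operatorname{tr}D_a=(g^\top D_ag-\operatorname{tr}D_a)+\langle X'a,g\rangle-\langle Xa,\xi'\rangle .\tag{10}$$

Let $P_X$ and $P_{X'}$ project onto $\operatorname{col}X$ and $\operatorname{col}X'$. Both have rank at most $p$. We apply (G1) and (G2) at level $6s$. Conditioning on $X'$ and on $X$ respectively gives
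$$\|P_{X'}g\|\lesssim\sqrt s,\qquad\|P_X\xi'\|\lesssim\sqrt s .\tag{11}$$

The matrices $D_a$ form a linear space of dimension at most $p$. Take a $1/8$-net of its Frobenius unit sphere, with at most $17^p$ points. Each $D$ in the net satisfies $\|D\|^2\le1/(c_0s)$, and so
$$\|(I-P_{X'})D\|_F^2\ge1-p\|D\|^2\ge1-1/c_0 .$$
For large $c_0$, conditioning on $X'$ therefore gives, throughout the net,
$$\|Dg\|\le2,\qquad\|(I-P_{X'})Dg\|\ge\tfrac34,\qquad|g^\top Dg-\operatorname{tr}D|\lesssim\sqrt s .$$
The total failure probability is at most $(4+6\cdot17^p)e^{-6s}\le e^{-s}$.

The expressions inside these three norms are linear in $D$. Approximating by the net gives, for every $a$,
$$\|D_ag\|\le3\|D_a\|_F,\quad\|(I-P_{X'})D_ag\|\ge\tfrac38\|D_a\|_F,\quad|g^\top D_ag-\operatorname{tr}D_a|\lesssim\sqrt s\|D_a\|_F .$$
Since $(I-P_{X'})Xa=(I-P_{X'})D_ag$, we get $\|D_a\|_F\le\frac83\|Xa\|$. It follows that $\|X'a\|\le9\|Xa\|$. Together with (11), this bounds each term on the right of (10) by $O(\sqrt s\,\|Xa\|)$. ∎

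**Proof of Lemma 1.** Let $s=c\ell d$ with $c$ large. All nets below have $e^{O(\ell(m+n))}$ points, so union bounds at level $s$ cost at most $\delta/2$ in total.

*Gram matrices.* Let $V$ have rows $(v_{t+1},\dots,v_{t+\ell})$, so that $P_V$ projects onto $\operatorname{col}V$. For unit $f$, (G3) shows that the covariance of $[\Omega\ V]f$ has trace $N$ and norm at most $2\ell+2$. By (G2) and a net,
$$\big\|[\Omega\ V]^\top[\Omega\ V]-NI\big\|\lesssim\sqrt{sN\ell}+s\ell\lesssim\sqrt\lambda\,N .$$
For large $c_2$, the singular values of $\Omega$ and $V$ are therefore of order $\sqrt N$. Also $\|P_V\Omega\|\lesssim\|V^\top\Omega\|/\sqrt N\lesssim\sqrt{\lambda N}$. This proves (8).

*Cancelling the state response.* Put $H=\lfloor N/(14c_0s)\rfloor$. For large $c_2$, we have $H\ge\beta\ell$ and $H\asymp N/s$. Fix a unit vector $f$. The vector $x=\operatorname{Cov}(x_{t+1},f^\top\bar\omega_t)$ does not depend on $t\in\mathcal T$, and it lies in $\Gamma_{\ell+2}^{1/2}\mathbb B$. Take $h,k$ from Assumption 1 and define
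$$\xi_t=f^\top\bar\omega_t+\sum_{j=1}^\ell h_j^\top v_{t+j}+\sum_{j=1}^Hk_j^\top\omega_{t+j}.$$
Thus $\xi=\Omega f+Vh+\xi^{k}$, where $\xi^k$ collects the last sums. By (G3), $\operatorname{Cov}(\xi)\preceq L^2I$ with
$$L=\sqrt{\ell+3}+\sqrt\ell\,\|h\|+\sqrt H\|k\|\lesssim\sqrt{\beta\ell}.$$

As a function of $r$, the vector $\operatorname{Cov}(x_r,\xi_t)$ obeys the state recursion driven by $\operatorname{Cov}(\omega_r,\xi_t)$. It is zero for $r\le t-\ell-1$ and equals $x$ at $r=t+1$. By the choice of $h$ and $k$, it is zero again for $r\ge t+H+1$. It depends only on $r-t$.

Consequently, $D_a=\operatorname{Cov}(\bar Za,\xi)$ is a Toeplitz matrix whose diagonals $\tau_j$ vanish for $|j|>3H$. Hence
$$\|D_a\|^2\le\Big(\sum_j|\tau_j|\Big)^2\le7H\sum_j\tau_j^2,\qquad\|D_a\|_F^2\ge(N-3H)\sum_j\tau_j^2\ge\frac N2\sum_j\tau_j^2 .$$
By the choice of $H$, Lemma 2 applies. Since $\bar z_t$ is independent of $\omega_{t+1},\omega_{t+2},\dots$, we have $\operatorname{tr}D_a=Nf^\top Ca$. So for all $a$,
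$$|\langle\bar Za,\xi\rangle-Nf^\top Ca|\lesssim\sqrt{\beta\ell s}\,\|\bar Za\| .$$

*Removing the added terms.* By (G1) and (G3),
$$\|\xi^k\|\lesssim(\sqrt N+\sqrt{sH})\|k\|\lesssim\sqrt{\beta\ell s}.$$
Also $|\langle\bar Za,Vh\rangle|\lesssim\sqrt{\beta N}\,\|P_V\bar Za\|$. Since $\ell s\asymp\lambda N$,
$$|f^\top(\Omega^\top\bar Za-NCa)|\lesssim\sqrt{\beta\lambda N}\,\big(\|\bar Za\|+\lambda^{-1/2}\|P_V\bar Za\|\big).$$
The last term is absent if $h=0$. A net over $f$ proves (9). ∎

**Proof of Proposition 1.** The vectors $\sum_{j=1}^HA^{H-j}Gk_j$ with $\|k\|\le r$ fill the ellipsoid $r\Gamma_H^{1/2}\mathbb B$. So for (a) and (b), it suffices to prove
$$A^H\Gamma_{\ell+2}(A^H)^\top\preceq\frac{\beta\ell}H\,\Gamma_H\qquad\text{for }H\ge\beta\ell.\tag{12}$$

(a) For $j\le H$, we have $A^H(A^H)^\top\preceq\alpha^2A^j(A^j)^\top$. Therefore
$$\Gamma_H\succeq\sum_{i=0}^{\lfloor H/\ell\rfloor-1}A^{i\ell}\Gamma_\ell(A^{i\ell})^\top\succeq\frac{H\lambda_{\min}(\Gamma_\ell)}{2\ell\alpha^2}A^H(A^H)^\top,$$
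which gives (12).

(b) We use a theorem of Halász (see [17]). For every integer $L\ge1$, there is a complex polynomial $r$ of degree at most $L$ with $r(0)=1$, $r(1)=0$ and $|r|\le e^{2/L}$ on the closed unit disk.

Let $z_1,\dots,z_n$ be the eigenvalues of $A$, and write $\prod_ir(z_iz)=1+\sum_{j=1}^{nL}p_jz^j$. Each polynomial $z^Lr(z_i/z)$ vanishes at $z_i$. For $L\ge4n$, the Cayley–Hamilton theorem and Parseval's identity give
$$A^t=-\sum_{j=1}^{nL}p_jA^{t-j}\ \ (t\ge nL),\qquad\sum_j|p_j|^2\le e^{4n/L}-1\le\frac{8n}L .\tag{13}$$
By taking real parts, we may assume that the $p_j$ are real.

Let $H\ge64n^2\ell$ and $L=\lfloor H/n\rfloor$. For $t\ge H$, (13) and Cauchy–Schwarz give
$$\Gamma_{t+1}-\Gamma_t=A^tGG^\top(A^t)^\top\preceq\frac{16n^2}{H}\Gamma_t.$$
Iterating $\ell+2\le2\ell$ times yields
$$A^H\Gamma_{\ell+2}(A^H)^\top=\Gamma_{H+\ell+2}-\Gamma_H\preceq(e^{32n^2\ell/H}-1)\Gamma_H\preceq\frac{64n^2\ell}H\Gamma_H .$$

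(c) Split $x=x'+x''$ along the invariant subspaces for $|z|\le1$ and $|z|>1$. By the rank condition, the second subspace lies in the controllable subspace of $(A,B)$. Since $\ell\ge n$, some $h$ steers $x''$ to zero in $\ell$ steps.

Since $\Gamma_\ell\succ0$, we can write $A^\ell x'=\sum_{i=1}^\ell A^{\ell-i}Gf_i$. Both $h$ and $f$ can be chosen linear in $x$ and independent of $H$. For large $H$, apply (13) to the restriction of $A$ to the first subspace, with $L=\lfloor(H-\ell)/n\rfloor$. This gives
$$A^Hx'+\sum_{j,i}p_jA^{H-j-i}Gf_i=0.$$
Take $k_r=\sum_{j+i=r}p_jf_i$. Then $\|k\|^2\le(8n/L)(\sum_i\|f_i\|)^2$. So $H\|k\|^2$ is bounded uniformly in $x$ and large $H$, and a finite $\beta$ exists. ∎

## Appendix II: Proof of Theorem 2

We control the first fit (*Step 1*) and the estimated instruments (*Step 2*). We then linearize the error (*Step 3*) and bound its leading term (*Step 4*).

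Work on the event of Lemma 1, with the Euclidean norm in (9). Put $\epsilon'=\sqrt\ell\,\chi\epsilon$. The condition on $T$ makes $\chi\epsilon'$ smaller than any prescribed absolute constant. For matrices, $O(\cdot)$ refers to the operator norm.

*Step 1: The first fit.* The vector $e_t$ is independent of $i_t$, and $\zeta_t$ is independent of $\hat x_{t-\ell-1}$. So (9) gives
$$\|P\mathcal E\|\le\sigma\epsilon\sqrt N,\qquad\|P_0F\|\lesssim\epsilon\sqrt N .\tag{14}$$

The matrix with rows $(\hat x_t-A^{\ell+1}\hat x_{t-\ell-1},u_t)$ equals $\Omega M_z$, where $\|M_z\|\le\nu$ and $M_z^\top M_\zeta=J$. Moreover, $QZ=Q\Omega M_z$. By (8) and (14),
$$\|QZ\|\lesssim\nu\sqrt N,\qquad N^{-1}Z^\top QF=J+O(\nu\epsilon).\tag{15}$$
The columns of $QF$ lie in $\operatorname{col}\Phi$, and $\|F\|\lesssim\sqrt N$. Thus (5) and (15) give
$$\|PZa\|\ge\|F^\top QZa\|/\|F\|\gtrsim\mu\sqrt N\|a\|.$$

Let $\Delta=\tilde E-E$. The matrix $PZ\Delta^\top$ is an orthogonal projection of $P\mathcal E$. Hence $\|PZ\Delta^\top\|\le\sigma\epsilon\sqrt N$ and $\|\Delta\|\lesssim\sigma\epsilon/\mu$. Since $\hat x_t-e_{t-1}$ and $u_t$ are linear in $i_t$, (8) gives $\|(I-P)Z\|\lesssim\sigma\sqrt N$. Therefore
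$$\|Z\Delta^\top\|\lesssim\sigma\chi\epsilon\sqrt N .\tag{16}$$

Each of $\hat z_1,\dots,\hat z_\ell$ has covariance at most $\nu^2I$. By (G1), with probability at least $1-\delta/4$, the matrix of these rows has Frobenius norm $O(\nu\sqrt{\ell d})=O(\nu\sqrt N)$. So (16) also holds when the rows of $Z$ are replaced by $\hat z_{t-j}$, for any $2\le j\le\ell$.

*Step 2: The estimated instruments.* We have $\tilde e_t=e_t-\Delta\hat z_t$. By (8) and (16), $\tilde\sigma=\sigma(1+O(\chi\epsilon))$. By (8) and the polar decomposition, $\tilde\Sigma_u^{-1/2}\Sigma_u^{1/2}$ is an orthogonal matrix times $I+O(\epsilon)$.

Multiplying $\tilde F$ on the right by an orthogonal matrix does not change $\hat E_{\rm R}$. We may therefore write
$$\tilde F=(F+D)(I+O(\epsilon')),\qquad\|D\|\lesssim\epsilon'\sqrt N,\qquad\operatorname{col}D\subseteq\operatorname{col}\Phi .$$

*Step 3: Linearization.* Put
$$\hat J=N^{-1}Z^\top Q\tilde F,\qquad\hat R=N^{-1}\mathcal E^\top Q\tilde F,\qquad R=N^{-1}\mathcal E^\top F.$$
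The columns of $F$, $P_0F$ and $QD$ all lie in $\operatorname{col}\Phi$. Hence (14) and (15) give
$$\|R\|\lesssim\sigma\epsilon,\qquad\hat R=R+O(\sigma\epsilon\epsilon'),\qquad\hat J=J+O(\nu\epsilon').$$
In particular, $\hat J$ has full row rank, $\|\hat J^+\|\le2/\mu$, and $\hat E_{\rm R}-E=\hat R\hat J^+$.

For matrices of equal rank, $\|\hat J^+-J^+\|\le2\|\hat J^+\|\|J^+\|\|\hat J-J\|$ [18]. Thus
$$\hat E_{\rm R}-E=RJ^++O\Big(\frac\sigma\mu\chi\epsilon\epsilon'\Big)=RJ^++O\Big(\frac\sigma\mu\,\beta\ell^{5/2}\chi^2\,\frac dN\Big).\tag{17}$$

*Step 4: The leading term.* Fix unit vectors $b$ and $q$. Write $\mathcal Eb=M_1g$ and $FJ^+q=M_2g$, with $g$ standard Gaussian. Splitting the $e_t$ by parity gives $\|M_1\|\le\sqrt2\sigma$. By (G3), $\|M_2\|_F\lesssim\sqrt N\|J^+q\|$ and $\|M_2\|\lesssim\sqrt\ell\,\|J^+q\|$.

The inner product of these two vectors has mean zero, because $e_t$ is independent of $\zeta_t$. Applying (G2) to $M_1^\top M_2$ gives
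$$|b^\top RJ^+q|\lesssim\sigma\|J^+q\|\Big(\sqrt{\frac sN}+\frac{\sqrt\ell\,s}N\Big).$$

Use nets separately for the state and input coordinates of $q$, with total failure probability $\delta/4$. For the state coordinates, (5) gives $\|J^+q\|^2\le1/\lambda_{\min}(\Pi_\ell)$, and $s\asymp n+\log(1/\delta)$ suffices. For the input coordinates, $\|J^+q\|^2\le1/\phi_u$, and $s\asymp d$ suffices. The terms in $\sqrt\ell\,s/N$ are absorbed by the remainder in (17). This proves the theorem. ∎

## Appendix III: Proofs for Section V

**Proof of Theorem 3.**

*Step 1: Upper bound.* On $\mathcal S(\phi)$, take $\ell=2$. Proposition 1(a) allows $\beta=48$. Also $\sigma^2\le6$, and (2) gives $\mu\gtrsim\phi$. Use Theorem 1 when it applies and its bound is below one. Otherwise use the zero estimator, whose error is at most one.

*Step 2: A testing bound.* Consider systems indexed by $\theta\in\varepsilon\mathbb B\subset\mathbb R^p$, with data laws $\mathbb P_\theta$ and $\|E_\theta-E_{\theta'}\|\ge\|\theta-\theta'\|/4$. Suppose an estimator has error below $\varepsilon/16$ with probability at least $1-\delta$ on each of them.

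By volume, a maximal $\varepsilon/2$-separated set containing $0$ has $M\ge2^{p-1}$ nonzero points. The success events of its points are disjoint. So the success event of some $\theta\ne0$ has $\mathbb P_0$-probability at most $\delta/M$. By data processing and $\delta\le1/4$,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\ge(1-\delta)\log(M/\delta)-\log2\gtrsim p+\log(1/\delta).\tag{18}$$

*Step 3: A hard family.* Let $A_0=\operatorname{diag}(\frac12I_{n-1},2\phi)$, and fix any $B_0$ with $\|B_0\|\le2\phi$. For $\theta\in\mathbb R^{n-1}$ with $\|\theta\|\le1/8$, set
$$S_\theta=\begin{bmatrix}I&\theta\\0&1\end{bmatrix},\qquad A_\theta=S_\theta A_0S_\theta^{-1}=\begin{bmatrix}\frac12I&(2\phi-\frac12)\theta\\0&2\phi\end{bmatrix},\qquad B_\theta=S_\theta B_0,$$
$$\Sigma_u=I,\qquad\Sigma_w=S_\theta S_\theta^\top,\qquad\Sigma_\eta=S_{-\theta}\operatorname{diag}(I-2\theta\theta^\top,1)S_{-\theta}^\top .$$
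Since $\|S_{\pm\theta}\|\le9/8$, these systems lie in $\mathcal S(\phi)$, with $\|A_\theta\|\le3/4$ and $\sigma_n(A_\theta)\ge\phi$. They are separated as Step 2 requires. If $m=n$, the choice $B_0=2\phi I$ also gives $\phi_R\ge\phi$.

Let $(p_t,s_t)\in\mathbb R^{n-1}\times\mathbb R$ be the state of $(A_0,B_0)$ driven by standard Gaussian input and process noise. Under $\mathbb P_\theta$, the measurements can be written as
$$\hat x_t=\big(p_t+\bar\eta_t+\theta(s_t-\eta^s_t),\ s_t+\eta^s_t\big),$$
with independent noises $\bar\eta_t\sim\mathcal N(0,I-2\theta\theta^\top)$ and $\eta_t^s\sim\mathcal N(0,1)$.

*Step 4: The divergence.* The measurement $\hat x_0$ is independent of the remaining data. It contributes
$$\tfrac12\big(-\|\theta\|^2-\log(1-2\|\theta\|^2)\big)\le\|\theta\|^2.$$

For $1\le t\le T$, put $y_t=(s_t+\eta_t^s)/\sqrt2$ and $r_t=(s_t-\eta_t^s)/\sqrt2$. Write $\mathcal D(X\mid U)$ for the expected divergence of the conditional law of $X$ given $U$ from the standard Gaussian law.

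Given the inputs $u$, the sequence $p$ is independent of $(s,\eta^s,\bar\eta)$, and its law does not depend on $\theta$. Revealing it can only increase the divergence. After $p$ is subtracted, only the component along $\theta$ has a law that depends on $\theta$. That component equals $\sqrt\tau\,r+\sqrt{1-\tau}\,g$, where $\tau=2\|\theta\|^2$ and $g$ is an independent standard Gaussian vector. Under $\mathbb P_0$, it is standard Gaussian and independent of $(u,y)$.

The remaining contribution is therefore at most
$$\mathcal D(\sqrt\tau\,r+\sqrt{1-\tau}\,g\mid u,y)\le\tau\,\mathcal D(r\mid u,y)\le\tau\,\mathcal D((y,r)\mid u)=\tau\,\mathcal D(s\mid u).$$
The first inequality follows from the Gaussian divergence formula and the concavity of $\log\det$. The second is the chain rule, and the equality is rotation invariance.

Let $b^\top$ be the last row of $B_0$. Since $\mathbb Es_t^2\le2$,
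$$\mathcal D(s\mid u)=\tfrac12\sum_{t=0}^{T-1}\mathbb E(2\phi s_t+b^\top u_t)^2\le6T\phi^2 .$$
Hence $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le(1+12T\phi^2)\|\theta\|^2$. For a small $c$, this contradicts (18) when
$$\varepsilon=c\min\Big\{1,\ \phi^{-1}\sqrt{(n+\log(1/\delta))/T}\Big\}.$$
So $r^*\ge\varepsilon/16$.

*Step 5: The input dimension.* For $m\ge1$, take $A=I/2$, identity covariances and $B=q\theta^\top$, where $q$ is a fixed unit vector and $\|\theta\|\le1/2$. Revealing the states gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le T\|\theta\|^2/2$. By (18), $r^*\gtrsim\min\{1,\sqrt{m/T}\}$. Combining this with Step 4 proves the lower bound. ∎

**Proof of Proposition 2.** Let $\Gamma$ be the stationary state covariance. Choose $a$ with $a^\top E=0$ and $a^\top\Sigma_wa=1$. The Lyapunov equation gives $b:=\Gamma a=\Sigma_wa$. For small $\tau>0$, define
$$(A',\Gamma')=\begin{cases}\big(A+\frac\tau{1-\tau}Aba^\top,\ \Gamma-\tau bb^\top\big),&Ab\ne0,\\[2pt]\big(A+\tau aa^\top,\ \Gamma-bb^\top\big),&Ab=0.\end{cases}$$
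In both cases $A'\ne A$ is stable, $A'\Gamma'=A\Gamma$ and $A'E=AE$.

Keep $B$ and $\Sigma_u$, and set
$$\Sigma_w'=\Gamma'-A'\Gamma'A'^\top-B\Sigma_uB^\top,\qquad\Sigma_\eta'=\Sigma_\eta+\Gamma-\Gamma'\succeq0 .$$
In the first case, $\Sigma_w'\succ0$ for small $\tau$ by continuity. In the second, $\Sigma_w'=\Sigma_w-bb^\top\succeq0$ by Cauchy–Schwarz. So this is a valid system with stationary state covariance $\Gamma'$.

The stationary process $(\hat x_t,u_t)$ is centered Gaussian. Its law is determined by $\Sigma_u$, $\Gamma+\Sigma_\eta$, and the matrices $A^j\Gamma$ and $A^{j-1}B$ for $j\ge1$. The identities above show that all of these agree for the two systems. ∎
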